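\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\cE{{\cal E}}
\def\cC{{\cal C}}
\def\cG{{\cal G}}
\def\cT{{\cal T}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\hT{\widehat{\Theta}}
\def\hb{\hat{\beta}}
\def\ml{{\sf Ml}}
\def\eps{\epsilon}
\def\dist{{\rm dist}}
\def\tr{{\rm tr}}
\def\sT{{\sf T}}

\title{When does maximum likelihood learn\\ an attractive Gaussian graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the recovery of the graph of a Gaussian Markov random field whose
partial correlations are non-negative. Under this constraint the maximum
likelihood estimator exists from two samples in any dimension $p$, and Slawski
and Hein proposed to learn the graph by thresholding it, with no penalty.
Whether this method is consistent in high dimension has remained open. We show
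that it is not. Its worst-case sample complexity is of exact order
$p^2/\kappa^2$, where $\kappa$ is the smallest partial correlation on an edge,
and the worst case occurs on trees of degree three. On the other hand,
$O(\kappa^{-2}\log^2p)$ samples suffice for weakly coupled models. On trees of
degree $\Delta$ we determine the exponent of $p$ at every coupling strength. It
becomes positive when the edge correlations exceed $1/(\Delta-1)$, although the
covariance matrix is still well conditioned at that point.
\end{abstract}

\section{Introduction and main results}

An \emph{M-matrix} is, in this paper, a symmetric positive definite matrix with
non-positive off-diagonal entries. An M-matrix $\Theta$ defines the
\emph{attractive Gaussian model}
\begin{eqnarray}
\mu_{\Theta}(x)=\frac{1}{Z_\Theta}\,\exp\Big\{-\frac12\,x^{\sT}\Theta x\Big\}\,,
\qquad x\in\reals^p\,,
\end{eqnarray}
with covariance $\Sigma=\Theta^{-1}$. These are exactly the centered Gaussians
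that are totally positive (MTP$_2$) \cite{KR}. The graph $G=(V,E)$ of the model
has an edge $(u,v)$ whenever $\Theta_{uv}<0$, and the strength of this edge is
the partial correlation $|\Theta_{uv}|/\sqrt{\Theta_{uu}\Theta_{vv}}$. We scale
the variables so that $\Sigma_{vv}=1$.

Let $S=n^{-1}\sum_{\ell\le n}x^{(\ell)}(x^{(\ell)})^{\sT}$ be the covariance of
$n$ i.i.d. samples. The likelihood has almost surely a unique maximizer over
M-matrices as soon as $n\ge2$, whatever the dimension \cite{SH,LUZ}. Slawski and
Hein \cite{SH} therefore suggested that the sign constraint can take the place
of regularization, and proposed the following algorithm, which we call
$\ml(\tau)$.

\medskip
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Thresholded Maximum Likelihood}( samples $\{x^{(\ell)}\}$, threshold $\tau$ )}\\
\hline
1: & Compute $\hT=\arg\max\{\log\det A-\tr(AS):\ A\mbox{ is an M-matrix}\}$;\\
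2: & Output the pairs $u\neq v$ with $|\hT_{uv}|>\tau\,(\hT_{uu}\hT_{vv})^{1/2}$.\\
\hline
\end{tabular}
\medskip

\noindent
(We have normalized the second step to make it scale invariant.) They proved
consistency for fixed $p$, and reported good performance in simulations with
large $p$. This leaves the following problem: \emph{does $\ml$ recover sparse
graphs in high dimension, and how many samples does it need?}

Lauritzen, Uhler and Zwiernik \cite{LUZ} related the support of $\hT$ to the
maximum weight spanning forest of the sample correlations. The work closest to
ours is that of Soloff, Guntuboyina and Jordan \cite{SGJ}. They proved that the
symmetrized Stein loss of $\hT$, divided by $p$, is $O(\sqrt{\log p/n})$ when
correlations are bounded away from one, and that the top eigenvalue of
$\hT^{-1}$ can be badly biased. Neither result decides whether the graph is
recovered. High-dimensional guarantees have instead been obtained for other
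algorithms, based on conditional independence tests \cite{WRU}, greedy
regression \cite{KKMM} or adaptive penalties \cite{YCP}. In particular, the
number of samples used in \cite{KKMM} is logarithmic in $p$ for all attractive
models of bounded degree whose edge strengths are bounded below.

Let $\cG(p,\Delta,\rho,\kappa)$ be the class of attractive models on at most $p$
variables, with degree at most $\Delta$, in which every edge has correlation
$\Sigma_{uv}\le\rho$ and partial correlation at least $\kappa$. Let
$\cT(p,\Delta,\rho,\kappa)$ be the subclass in which $G$ is a tree. We always
take $p\ge8$ and $0<\kappa\le\rho<1$. The sample complexity on such a class
$\cC$ is
\begin{eqnarray}
n_{\ml}(\cC)\equiv\min\Big\{n_0:\
{\mathbb P}_{n,\Theta}\{\ml(\kappa/2)=G\}\ge\tfrac12
\mbox{ for all }n\ge n_0,\ \Theta\in\cC\Big\}\,.
\end{eqnarray}
The choice of threshold plays no role in our lower bounds. They all show that
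$\hT$ is exactly zero on a true edge, and hence apply to every method that
returns a subgraph of the support of $\hT$. This includes data-dependent
thresholds and spectral sparsification of $\hT$ \cite{EAR}.

The results below have a common explanation: \emph{the sign constraint turns
sampling noise into a weak positive correlation between distant variables, and
the algorithm fails when the graph amplifies this correlation.}

\subsection{A toy example: two stars}

Write $H=\hT^{-1}$ for the fitted covariance. The optimality conditions
\cite{SH,LUZ} are
\begin{eqnarray}
H_{vv}=S_{vv}\,,\qquad H_{uv}\ge S_{uv}\,,\qquad
H_{uv}=S_{uv}\ \mbox{ if }\ \hT_{uv}\neq0\,.\label{eq:KKT}
\end{eqnarray}
The inverse of an M-matrix is non-negative, so $H_{uv}\ge\max(S_{uv},0)$. The
right-hand side has mean of order $n^{-1/2}$ even for independent variables.
This is the source of the eigenvalue bias found in \cite{SGJ}.

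The following heuristic calculation shows how the same bias can erase an edge.
Take two stars with centers $i$ and $j$. Each has $m$ leaves, whose correlation
with their center is $m^{-1/2}$, and the centers are joined by an edge of
correlation $r$. The regression of a center on its leaves gives each leaf a
coefficient close to $1/(2\sqrt m)$, so the coefficients add up to about
$\sqrt m/2$. Suppose that the fitted model has similar coefficients. Since all
its conditional covariances are non-negative, $H_{ij}$ is then at least about
$m/4$ times the average fitted covariance between the two sets of leaves. This
is of order $m/\sqrt n$. For $n\ll m^2/r^2$ we get $H_{ij}>S_{ij}$, and
(\ref{eq:KKT}) forces $\hT_{ij}=0$.

Stars have large degree and weak edges. We show next that neither feature is
needed.

\subsection{Graphs of bounded degree}

\subsubsection{General graphs}

Our first result confirms the proposal of \cite{SH} at weak coupling.

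\begin{thm}\label{th:weak}
There are numerical constants $K_1,K_2>0$ such that, if $\rho\le K_1/\Delta$,
then
\begin{eqnarray}
n_{\ml}\big(\cG(p,\Delta,\rho,\kappa)\big)\le K_2\,\kappa^{-2}\log^2p\,.
\end{eqnarray}
\end{thm}

Without weak coupling, the algorithm can fail at every diverging sample size up
to nearly $p^2$. This happens with the degree, the edge strengths and the
condition number all held fixed.

\begin{thm}\label{th:fail}
For every $\eta\in(0,1/2)$ there are constants $\kappa,C>0$ and, for each
$p=2^{h+1}-1$, an attractive model on $p$ variables with the following
properties. Its degree is at most $9$, its edges have partial correlation at
least $\kappa$, and $\Sigma$ has condition number at most $C$. If $n\to\infty$
and $p\ge n^{1/2+\eta}$, then with probability tending to one $\hT$ vanishes on
at least $p\,n^{-1/2-\eta}$ edges of $G$.
\end{thm}

The exponent two cannot be exceeded, even by dense or ill conditioned models.

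\begin{thm}\label{th:all}
There is a numerical constant $K$ with the following property. For any
attractive model on at most $p$ variables whose edges have partial correlation
at least $\kappa$, and any $n\ge Kp^2/\kappa^2$, the algorithm $\ml(\kappa/2)$
returns $G$ with probability at least $1-2e^{-p}$.
\end{thm}

\subsubsection{Trees}

On trees we can locate the transition between these behaviors.

\begin{thm}\label{th:trees}
Fix $\Delta\ge3$ and $\rho\in(0,1)$, and put $b=\Delta-1$ and
$\alpha=4\log(b\rho)/\log b$. There are constants $c,C,p_0>0$, depending only on
$\Delta$ and $\rho$, such that for $p\ge p_0$ the sample complexity
$n_{\ml}=n_{\ml}(\cT(p,\Delta,\rho,\kappa))$ satisfies the following bounds.
\begin{itemize}
\item[$(i)$] If $\rho<1/b$, then $n_{\ml}\le C\kappa^{-2}\log^2p$.
\item[$(ii)$] If $1/b<\rho<1/\sqrt b$ and $\kappa\le c/\log^2p$, then
$c\,\kappa^{-2}p^{\alpha}\le n_{\ml}\le C\kappa^{-2}p^{\alpha}\log^2p$.
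\item[$(iii)$] If $\rho>1/\sqrt b$ and $\kappa\le c$, then
$c\,\kappa^{-2}p^2\le n_{\ml}\le C\kappa^{-2}p^2$.
\end{itemize}
\end{thm}

The exponent $\alpha$ rises from $0$ to $2$ across the middle range. At
$\rho=1/b$ the susceptibility $\max_u\sum_v\Sigma_{uv}$ of a large complete tree
diverges. Its spectrum stays bounded until the Kesten--Stigum point
$\rho=1/\sqrt b$.

Part $(iii)$, with $\Delta=3$ and $\rho=3/4$, and Theorem \ref{th:all} show that
the worst case over all attractive models is of exact order $p^2/\kappa^2$, for
every $\kappa$ below a numerical constant. By comparison, the Chow--Liu
algorithm \cite{CL} learns these trees from $O(\kappa^{-2}\log p)$ samples, and
thresholding the partial correlations of $S^{-1}$ learns any Gaussian graph from
$p+O(\kappa^{-2}\log p)$ samples. Imposing the correct sign constraint can
therefore be much worse than ignoring it.

Our results leave three gaps. We do not know whether the factor $\log^2p$ can be
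reduced, whether $(ii)$ holds for constant $\kappa$, or what the best value of
$K_1$ is on general graphs. We make no claim about penalized versions of the
estimator.

\section{Proofs}

Inequalities between matrices are entrywise, except for the semidefinite order
$\preceq$, and $\|A\|_{\max}=\max_{u,v}|A_{uv}|$. We write $K$ for numerical
constants and $\Lambda$ for an upper bound on $\max_u\sum_v|\Theta_{uv}|$, so
that $\Sigma\succeq I/\Lambda$ and $1\le\Theta_{vv}\le\Lambda$. The constants
$c,C>0$ may change from line to line. They depend only on $\Lambda$ and, in
statements about trees, on $\Delta$ and $\rho$.

Let $R$ be the sample correlation matrix. Replacing $S$ by $R$ rescales $\hT$ by
a diagonal matrix on both sides, and changes neither its support nor the output
of $\ml$. Unless stated otherwise, $\hT$ and $H$ are computed from $R$. Thus
(\ref{eq:KKT}) holds with $R$ in place of $S$.

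We recall some standard facts on an M-matrix $A$ with inverse $H$ (see
\cite{KR,MJW}). If $D$ is the diagonal of $A$, then
$H=\sum_{t\ge0}(I-D^{-1}A)^tD^{-1}$ is a sum over walks with non-negative
weights. Hence deleting vertices or edges yields an M-matrix whose inverse is
entrywise no larger. For $J\subseteq V$, let $H^{(J)}$ be the inverse of $A$
after deleting $J$, padded with zeros. The shortest walks give
\begin{eqnarray}
H^{(J)}_{uu}\ge\frac{1}{A_{uu}}\,,\qquad
H^{(J)}_{uv}\ge\frac{|A_{uv}|}{A_{uu}A_{vv}}\qquad
\mbox{for distinct }u,v\notin J\,.\label{eq:short}
\end{eqnarray}
For $u\notin J$, the regression coefficients of $u$ on $J$ are
$\beta=(H_{JJ})^{-1}H_{Ju}$. Block inversion gives
$\beta_l=\sum_{w\notin J}|A_{lw}|H^{(J)}_{wu}\ge0$ and, for every $v$,
\begin{eqnarray}
H_{uv}=\sum_{l\in J}\beta_lH_{lv}+H^{(J)}_{uv}\ \ge\ \sum_{l\in J}\beta_lH_{lv}\,.
\label{eq:super}
\end{eqnarray}
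When $J$ is a single vertex, the formula for $\beta$ reads
\begin{eqnarray}
H_{uv}=H_{uu}\sum_{w\neq u}|A_{uw}|\,H^{(u)}_{wv}\qquad\mbox{for }v\neq u\,.
\label{eq:exit}
\end{eqnarray}

Finally, on a tree, $\Sigma_{uv}$ is the product of the edge correlations $r_e$
along the path from $u$ to $v$. Moreover $\Theta_e=-r_e/(1-r_e^2)$ and
$\Theta_{vv}=1+\sum_{e\ni v}r_e^2/(1-r_e^2)$. We may thus take
$\Lambda=1+\Delta\rho/(1-\rho)$, and the partial correlation of an edge $e$ lies
in $[r_e/\Lambda,r_e]$.

\subsection{Proofs of the theorems}

The upper bounds rest on four lemmas. The first says that the positive part
$R_+=\max(R,0)$ of the sample correlations is sizeable in every non-negative
direction. A condition of this type was used for non-negative least squares in
\cite{SH13}. Set
\begin{eqnarray*}
\eps=K\sqrt{\frac{\log p}{n}}\,,\qquad
\zeta=\eps^2\sqrt n=\frac{K^2\log p}{\sqrt n}\,,
\end{eqnarray*}
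with $K$ a large numerical constant, and note that $\eps\le\zeta$.

\begin{lemma}\label{le:event}
If $n\ge C\log^2p$, the following event $\cE$ has probability at least $1-3/p$:
$\|R-\Sigma\|_{\max}\le\eps$, $\max_vS_{vv}\le2$, and
\begin{eqnarray}
y^{\sT}R_+y\ge c\,\|y\|_1^2/\sqrt n\qquad\mbox{for all }y\ge0\,.\label{eq:RE}
\end{eqnarray}
\end{lemma}

Next we separate the true edges from the spurious ones. Write $\hT=P-B$, where
$P$ is supported on the diagonal and on $E$, and $B\ge0$ is supported on the
remaining pairs. Let $\Gamma=P^{-1}$ and $N=B+BHB$. Both are non-negative.

\begin{lemma}\label{le:split}
If $n\ge C\log^2p$, the following hold on $\cE$.
\begin{itemize}
\item[$(a)$] $\hT_{vv}\le8\Lambda$ and $1/(8\Lambda)\le\Gamma_{vv}\le1$ for all $v$.
\item[$(b)$] $H=\Gamma+\Gamma N\Gamma$.
\item[$(c)$] For $u\neq v$, we have
$\Gamma_{uv}\le\sum_\pi\prod_{e\in\pi}(\Sigma_e+\eps)$, the sum being over
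self-avoiding paths $\pi$ from $u$ to $v$ in $G$.
\item[$(d)$] Let $0\le y_l\le B_{vl}$ for all $l$, and let $J$ be a possibly
empty set that avoids $v$ and the support of $y$. Then
\begin{eqnarray*}
y^{\sT}H^{(J)}y\le8\Lambda\sum_ly_lH^{(J)}_{vl}\,,\qquad
\eps\|y\|_1\le C\big(\zeta\,y^{\sT}Hy\big)^{1/2}\,.
\end{eqnarray*}
\end{itemize}
In addition, every attractive model satisfies
$\Sigma_{uv}\le\sum_\pi\prod_{e\in\pi}\Sigma_e$.
\end{lemma}

\begin{lemma}\label{le:tree}
Let $\Theta\in\cT(p,\Delta,\rho,\kappa)$. Put $\chi=1$ if $b\rho<1$, and
$\chi=p^{\alpha/4}$ if $b\rho>1$. If $n\ge C(\chi^4\log^2p+\kappa^{-2}\log p)$,
then on $\cE$
\begin{eqnarray*}
\|H-\Sigma\|_{\max}+\|\hT-\Theta\|_{\max}\le C\chi^2\zeta\,.
\end{eqnarray*}
\end{lemma}

\begin{lemma}\label{le:large}
There is a numerical constant $K$ such that the following holds. Compute $\hT$
from $S$, and suppose that $f\equiv Kp/\sqrt n\le1/2$. Then
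$(1-f)\Theta\preceq\hT\preceq(1+f)\Theta$ with probability at least $1-2e^{-p}$.
\end{lemma}

The lower bounds need two more lemmas. One provides the spurious correlation,
and the other shows that a tree amplifies it.

\begin{lemma}\label{le:noise}
Consider a sequence of attractive models with $n\to\infty$, and sets $L,L'$ of
equal size, possibly identical. Suppose that the average of $\Sigma_{uv}$ over
$u,v\in L\cup L'$ tends to zero. Then, with probability tending to one, at least
a tenth of the pairs $(l,l')\in L\times L'$ satisfy $S_{ll'}\ge1/\sqrt n$.
\end{lemma}

\begin{lemma}\label{le:amp}
For $b\ge2$ and $0<\rho<1/\sqrt b$ there is $c_0=c_0(b,\rho)>0$ with the
following property. Let $H$ be the inverse of an M-matrix, and let $T$ be a
complete $b$-ary tree of depth $h$ on a subset of its indices, with root $i$ and
leaves $L$. Suppose that $r\in(0,\rho)$, and that
$|H_{uv}-\rho^{\dist_T(u,v)}|\le c_0(\rho-r)$ for all $u,v\in T$ at distance at
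most two. Then, for every index $j$,
\begin{eqnarray*}
H_{ij}\ge c_0\,(br)^h\,\frac1{|L|}\sum_{l\in L}H_{lj}\,.
\end{eqnarray*}
\end{lemma}

All six lemmas are proved in Section \ref{sec:aux}.

\begin{proof}(Theorem \ref{th:weak}.)
Let $\gamma=\Delta\rho\le1/4$. By the last assertion of Lemma \ref{le:split},
the off-diagonal entries in each row of $\Sigma$ sum to at most $2\gamma$. The
Neumann series for $\Sigma^{-1}$ then allows us to take $\Lambda=2$, so all
constants in this proof are numerical. Let $n\ge K_2\kappa^{-2}\log^2p$, so that
$\eps\le\kappa\le\rho$, and assume $\cE$. By Lemma \ref{le:split}$(c)$, the
off-diagonal row sums of $\Gamma$ are at most $4\gamma$.

Put $X=P-\Theta$, $\xi=\|X\|_{\max}$ and $\nu=\|N\|_{\max}$. From
$\Sigma-\Gamma=\Sigma X\Gamma$ and Lemma \ref{le:split}$(b)$ we get, for all
$u,v$,
\begin{eqnarray}
|(\Sigma-\Gamma)_{uv}-X_{uv}\Gamma_{vv}|\le8\gamma\xi\,,\qquad
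\Gamma_{uu}B_{uv}\Gamma_{vv}\le(H-\Gamma)_{uv}\le4\nu\,.\label{eq:two}
\end{eqnarray}
We use these inequalities three times.

First consider the diagonal, and the edges on which $\hT$ is non-zero. There
$|H_{uv}-\Sigma_{uv}|\le\eps$, so $|X_{uv}|\le C(\eps+\nu+\gamma\xi)$. Second, on
an edge with $\hT_{uv}=0$ we have $X_{uv}>0$ and $\Sigma_{uv}\le H_{uv}+\eps$,
which gives the same bound. If $K_1$ is small, it follows that
$\xi\le C(\eps+\nu)$. Third, if $B_{uv}>0$ then $X_{uv}=0$ and
$H_{uv}\le\Sigma_{uv}+\eps$. Hence $\|B\|_{\max}\le C(\eps+\gamma\xi)$.

Now let $y$ be row $v$ of $B$, and $q=y^{\sT}Hy=(BHB)_{vv}$. On the support of
$y$ we have $H_{vl}\le\Sigma_{vl}+\eps$. Lemma \ref{le:split}$(d)$, with
$J=\emptyset$, gives
\begin{eqnarray*}
q\le C\big(\gamma\|B\|_{\max}+\eps\|y\|_1\big)
\le C\big(\gamma\|B\|_{\max}+\sqrt{\zeta q}\big)\,,
\end{eqnarray*}
so $q\le C(\gamma\|B\|_{\max}+\zeta)$. As $BHB$ is positive semidefinite, this
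bounds all of its entries. Therefore $\nu\le C(\zeta+\gamma\xi)$. For $K_1$ small
we conclude that $\xi+\nu\le C\zeta$, and hence
$\|\hT-\Theta\|_{\max}\le C\zeta$. If $K_2$ is large, every partial correlation
is estimated within $\kappa/3$, and $\ml(\kappa/2)$ returns $G$.
\end{proof}

\begin{proof}(Theorem \ref{th:fail}.)
Here the constants may depend on $\eta$. Choose $1/2<r<\rho<1/\sqrt2$ with
$1/(4\log_2(2r))<1/2+\eta$. Let $\Theta_0$ be the model on the complete binary
tree of depth $h$ with all edge correlations equal to $\rho$. We have
$\Theta_0=(I-\rho U)^{\sT}D^{-1}(I-\rho U)$, where $(Ux)_v$ is the value of $x$
at the parent of $v$ (zero at the root), and $D$ is diagonal with entries in
$[1-\rho^2,1]$. Since $\|U\|\le\sqrt2$, the spectrum of $\Theta_0$ lies in a
fixed interval $[c,C]$.

Let $A_2$ be the adjacency matrix of the pairs at distance two in the tree. It
has at most six ones per row. Our model is $\Theta_0-\theta A_2$, rescaled to
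unit variances, where $\theta>0$ is a small constant. It is attractive, has
degree at most $9$ and bounded condition number, and its edges have partial
correlation at least $c\theta$. Further,
$|\Sigma_{uv}-\rho^{\dist(u,v)}|\le C\theta$, with distances measured in the
tree. We fix $\theta$ so that $(C+1)\theta\le c_0(\rho-r)$.

Let $d$ be the least integer with $(2r)^{4d}\ge n\log n$. For $n$ large,
$2^{d+2}\le n^{1/2+\eta}\le p$. The last $d+1$ levels of the tree split into
$2^{h-d}$ disjoint complete subtrees of depth $d$. Call such a subtree, with
leaves $L$, \emph{good} if $|R_{uv}-\Sigma_{uv}|\le\theta$ and $S_{vv}\le2$ on
its vertices, and if the conclusion of Lemma \ref{le:noise} holds with $L'=L$.
A subtree has at most $n$ vertices, and the average of $\Sigma$ over $L\times L$
is at most $\|\Sigma\|/2^d\to0$. Hence each subtree is good with probability
$1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least
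$2^{h-d-1}\ge p\,n^{-1/2-\eta}$ of them are good.

It remains to show that $\hT$ vanishes on an edge of $G$ inside each good
subtree. Suppose it does not. By (\ref{eq:KKT}), $H$ and $R$ then agree on all
pairs of the subtree at distance at most two, and Lemma \ref{le:amp} applies.
Let $i$ be the root of the subtree. We use the lemma with $j=i$ and then with
each $j\in L$, together with $H\ge R_+$, to get
\begin{eqnarray*}
1=H_{ii}\ge c_0^2\,(2r)^{2d}\,\frac1{|L|^2}\sum_{l,l'\in L}H_{ll'}
\ge\frac{c_0^2\,(2r)^{2d}}{20\sqrt n}\ge\frac{c_0^2}{20}\sqrt{\log n}\,.
\end{eqnarray*}
This is impossible for large $n$.
\end{proof}

\begin{proof}(Theorem \ref{th:all}.)
For $K$ large, Lemma \ref{le:large} applies with $f\le\kappa/10$. Its conclusion
implies $|\hT_{uv}-\Theta_{uv}|\le f\sqrt{\Theta_{uu}\Theta_{vv}}$ for all
$u,v$. The estimated partial correlations are thus at most $f/(1-f)<\kappa/2$
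outside $E$, and at least $(\kappa-f)/(1+f)>\kappa/2$ on $E$.
\end{proof}

\begin{proof}(Theorem \ref{th:trees}.)
The upper bounds in $(i)$ and $(ii)$ follow from Lemmas \ref{le:event} and
\ref{le:tree}, because $n\ge C\chi^4\kappa^{-2}\log^2p$ makes the error in each
partial correlation less than $\kappa/3$. The one in $(iii)$ is Theorem
\ref{th:all}.

For the lower bounds, take two complete $b$-ary trees of equal depth, with roots
$i,j$ and leaves $L,L'$, and join $i$ to $j$ by an edge of correlation
$\Lambda\kappa$. The other edge correlations will be constants in $(0,\rho]$. We
take the depth as large as possible subject to having at most $p$ vertices. For
$\kappa$ small, the model belongs to $\cT(p,\Delta,\rho,\kappa)$. We show that
$\hT_{ij}=0$ with probability tending to one, at a sample size equal to the
claimed bound. Limits are taken as $p\to\infty$, along an arbitrary sequence of
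admissible values of $\kappa$.

\emph{Part $(ii)$.} Let the two trees have depth $h$ and edge correlations
$\rho$, so that $(b\rho)^h\ge c\chi$. Take
$n=\lfloor c_1\chi^4/\kappa^2\rfloor$, with $c_1$ to be fixed below, and let
$\kappa\le c_2/\log^2p$. If $c_2$ is small in terms of $c_1$, Lemma
\ref{le:tree} applies, and on $\cE$
\begin{eqnarray*}
\|H-\Sigma\|_{\max}\le C\kappa\log p/\sqrt{c_1}\le c_0/h\,.
\end{eqnarray*}
We may therefore use Lemma \ref{le:amp} on both trees with $r=\rho-1/h$, for
which $(br)^h\ge c\chi$. Two random leaves are at a diverging distance, so Lemma
\ref{le:noise} also applies. With probability tending to one,
\begin{eqnarray*}
H_{ij}\ge c_0^2\,(br)^{2h}\,\frac1{|L|^2}\sum_{l\in L,\,l'\in L'}H_{ll'}
\ge\frac{c\,\chi^2}{\sqrt n}\ge\frac{c\,\kappa}{\sqrt{c_1}}\,,
\end{eqnarray*}
where $c$ does not depend on $c_1$. On the other hand,
$R_{ij}\le\Lambda\kappa+\eps\le2\Lambda\kappa$. For $c_1$ small we get
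$H_{ij}>R_{ij}$, and (\ref{eq:KKT}) gives $\hT_{ij}=0$.

\emph{Part $(iii)$.} Let the trees have even depth $2h$, so that each has
$m=b^{2h}\ge cp$ leaves. Give correlation $\rho$ to the edges in the top $h$
levels, and $1/(b\rho)<\rho$ to those in the bottom $h$ levels. Each leaf then
has correlation $b^{-h}=m^{-1/2}$ with its root.

All rows of $\Sigma_{LL}$ have the same sum $\sigma$. Given a leaf, fewer than
$b^t$ leaves have their last common ancestor with it $t$ levels up. They
contribute to $\sigma$ at most $(b\rho^2)^{-t}$ if $t\le h$, and at most
$(b\rho^2)^{-(2h-t)}$ if $t>h$. Since $b\rho^2>1$, we get $1\le\sigma\le C$. It
follows that Lemma \ref{le:noise} applies to $L,L'$, and that the true
regression coefficients of $i$ on $L$ are $\beta_l=1/(\sigma\sqrt m)$.

Take $n=\lfloor c_1p^2/\kappa^2\rfloor$, and compute $\hT$ and $H$ from $S$. By
Lemma \ref{le:large}, $\Sigma/(1+f)\preceq H\preceq\Sigma/(1-f)$, where
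$f\le K\kappa/\sqrt{c_1}$. Let $\hb\ge0$ be the regression coefficients of $i$
on $L$ under $H$, and put $z=e_i-\beta$ and $\hat z=e_i-\hb$. As $\hb$ minimizes
the residual variance under $H$,
\begin{eqnarray*}
\frac{\|\hb-\beta\|_2^2}{\Lambda}\le(\hb-\beta)^{\sT}\Sigma_{LL}(\hb-\beta)
=\hat z^{\sT}\Sigma\hat z-z^{\sT}\Sigma z
\le\Big(\frac{1+f}{1-f}-1\Big)z^{\sT}\Sigma z\le4f\,.
\end{eqnarray*}
Hence at most $16\Lambda\sigma^2fm$ leaves have $\hb_l<\beta_l/2$. This number is
at most $m/40$ if $\kappa$ is small in terms of $c_1$. The same holds for the
coefficients $\hb'$ of $j$ on $L'$. After discarding these leaves, at least
$m^2/20$ pairs with $S_{ll'}\ge1/\sqrt n$ remain. Two applications of
(\ref{eq:super}) yield
\begin{eqnarray*}
H_{ij}\ge\sum_{l\in L,\,l'\in L'}\hb_l\,\hb'_{l'}\,H_{ll'}
\ge\frac{m}{80\,\sigma^2\sqrt n}\ge\frac{c\,\kappa}{\sqrt{c_1}}\,.
\end{eqnarray*}
Since $n\kappa^2\to\infty$, we have $S_{ij}\le2\Lambda\kappa$ with probability
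tending to one. For $c_1$ small, $H_{ij}>S_{ij}$ and $\hT_{ij}=0$.
\end{proof}

\subsection{Proofs of auxiliary lemmas}\label{sec:aux}

We use the following bound \cite{DS}. The singular values of an $n\times k$
standard Gaussian matrix, $k\le n$, are at least $\sqrt n-\sqrt k-t$ with
probability at least $1-e^{-t^2/2}$, and at most $\sqrt n+\sqrt k+t$ with
probability at least $1-e^{-t^2/2}$.

\begin{proof}(Lemma \ref{le:event}.)
The first two conditions hold with probability at least $1-1/p$, by Bernstein's
inequality and a union bound. For the third, let $k=\lceil3\log p\rceil$, and
let $X_J$ be the matrix of the $n$ observations of the variables in $J$. By the
bound above, outside an event of probability $p^ke^{-n/32}\le1/p$, every set $J$
of size $k$ satisfies $S_{JJ}\succeq\Sigma_{JJ}/4\succeq I/(4\Lambda)$.

Fix disjoint sets $J,J'$ of size $k$, and condition on a value of $X_J$ with
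$S_{JJ}\succeq I/(4\Lambda)$. The rows of $X_{J'}$ are independent Gaussians with
covariance $\succeq I/\Lambda$. Hence $\sqrt n\,S_{JJ'}=X_J^{\sT}X_{J'}/\sqrt n$
is a Gaussian vector in dimension $k^2$ with covariance
$\succeq I/(4\Lambda^2)$, and its density is at most $\Lambda^{k^2}$. In this
dimension the $\ell_1$ ball of radius $ak^2$ has volume at most $(2ea)^{k^2}$.
Take $a=1/(2e^2\Lambda)$. Outside a further event of probability
$p^{2k}e^{-k^2}\le1/p$, all such pairs $J,J'$ satisfy
$\sum_{J\times J'}|S_{uv}|\ge ak^2/\sqrt n$, and therefore
\begin{eqnarray}
\sum_{u\in J,\,v\in J'}|R_{uv}|\ge\frac{ak^2}{2\sqrt n}\,.\label{eq:blocks}
\end{eqnarray}

We pass to arbitrary weights by sampling, as in Maurey's empirical method. Let
$y\ge0$ with $\|y\|_1=1$. If $\|y\|_2^2\ge1/\sqrt n$, the diagonal terms already
give (\ref{eq:RE}). Otherwise draw $u_1,\dots,u_{4k}$ independently from $y$. The
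expected number of coinciding pairs is at most $8k^2/\sqrt n\le k$. With
probability at least $1/2$ there are thus $2k$ distinct indices, and then
$\sum_{s\neq t}|R_{u_su_t}|\ge ak^2/\sqrt n$ by (\ref{eq:blocks}). Taking
expectations, $y^{\sT}|R|y\ge a/(32\sqrt n)$. Finally $R_+=(R+|R|)/2$ and
$R\succeq0$, which proves (\ref{eq:RE}).
\end{proof}

\begin{proof}(Lemma \ref{le:split}.)
$(a)$ Write column $v$ of $\hT$ as $\hT_{vv}z$, where $z=e_v-y$, $y\ge0$ and
$y_v=0$. From $H\hT=I$ we get $z^{\sT}Hz=1/\hT_{vv}$ and
$y^{\sT}Hy=1-1/\hT_{vv}\le1$. Since $H\ge R_+$, (\ref{eq:RE}) gives
$\|z\|_1\le Cn^{1/4}$. By (\ref{eq:KKT}),
$z^{\sT}(H-R)z=y^{\sT}(H-R)y\ge0$.

Let $t$ be column $v$ of $\Theta$. Then $\|Rt-e_v\|_\infty\le\Lambda\eps$. The
assumption on $n$ makes $\eps n^{1/4}$ small, so $z^{\sT}Rt\ge1/2$ and
$t^{\sT}Rt\le2\Lambda$. By Cauchy--Schwarz,
\begin{eqnarray*}
\frac1{\hT_{vv}}\ge z^{\sT}Rz\ge\frac{(z^{\sT}Rt)^2}{t^{\sT}Rt}\ge\frac1{8\Lambda}\,.
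\end{eqnarray*}
The matrix $P$ is obtained from $\hT$ by deleting edges, so
$1/\hT_{vv}\le\Gamma_{vv}\le H_{vv}=1$.

$(b)$ Substitute $H=\Gamma+HB\Gamma$ into the right-hand side of
$H=\Gamma+\Gamma BH$.

$(c)$ This is a Gaussian counterpart of Fisher's bound for Ising models
\cite{Fisher}, and we obtain it by loop erasure \cite{LL}. Applying
(\ref{eq:exit}) repeatedly to $P$ and its principal submatrices gives
\begin{eqnarray*}
\Gamma_{uv}=\Gamma_{uu}\sum_{\pi}\ \prod_{t\ge1}|P_{\pi_{t-1}\pi_t}|\;
\Gamma^{(\pi_0,\dots,\pi_{t-1})}_{\pi_t\pi_t}\,,
\end{eqnarray*}
where $\pi$ ranges over self-avoiding paths from $u$ to $v$ in $G$. Consider a
non-zero factor, and put $(w,w')=(\pi_{t-1},\pi_t)$. By monotonicity under
deletions, it is at most $|\hT_{ww'}|H^{(w)}_{w'w'}$. By (\ref{eq:exit}) for
$\hT$, this is at most $H_{ww'}$. Since $\hT_{ww'}\neq0$, we have
$H_{ww'}=R_{ww'}\le\Sigma_{ww'}+\eps$, as required. The same argument, with
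$\Theta$ in place of both $P$ and $\hT$, proves the bound on $\Sigma_{uv}$.

$(d)$ For $l$ in the support of $y$, entry $(v,l)$ of the equation defining
$H^{(J)}$ gives
\begin{eqnarray*}
\hT_{vv}H^{(J)}_{vl}=\sum_{w\notin J\cup\{v\}}|\hT_{vw}|\,H^{(J)}_{wl}\ge(H^{(J)}y)_l\,.
\end{eqnarray*}
Multiply by $y_l$, sum over $l$, and use $(a)$. The second inequality follows
from (\ref{eq:RE}) and $H\ge R_+$.
\end{proof}

\begin{proof}(Lemma \ref{le:tree}.)
By the assumption on $n$, $\eps$ is at most $\kappa/2$, and is smaller than any
prescribed constant. We begin with two elementary bounds. Changing each edge
correlation on a path of length $t$ by at most $\eps$ changes their product by at
most $t\eps(\rho+\eps)^{t-1}\le C\eps$. Further, with $h=\lceil\log_bp\rceil$,
\begin{eqnarray*}
\sum_v(\rho+\eps)^{\dist(u,v)}\le C\sum_{t=0}^{h}\big(b(\rho+\eps)\big)^t+p\,(\rho+\eps)^h\le C\chi\,.
\end{eqnarray*}
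When $b\rho>1$, the last step uses $\eps h\le C$, which follows from
$n\ge p^\alpha$. By Lemma \ref{le:split}$(c)$, we conclude that
\begin{eqnarray}
\Gamma_{uv}\le\Sigma_{uv}+C\eps\,,\qquad
\sum_v\Gamma_{uv}\le C\chi\,,\qquad\sum_v\Sigma_{uv}\le C\chi\,.\label{eq:rows}
\end{eqnarray}

\emph{Each spurious edge is weak.} Suppose $B_{vl}>0$, and let $w\neq l$ be the
neighbor of $v$ on the path from $v$ to $l$. By (\ref{eq:super}) with $J$ a
single vertex, $H_{uu''}\ge H_{uu'}H_{u'u''}$ for all $u,u',u''$. Hence
$H_{vw}H_{wl}$ is at least the product of the entries $H_e\ge(\Sigma_e-\eps)_+$
along the path, and so is at least $\Sigma_{vl}-C\eps$. Also
$H_{vl}=R_{vl}\le\Sigma_{vl}+\eps$. Therefore
\begin{eqnarray}
H^{(w)}_{vl}=H_{vl}-H_{vw}H_{wl}\le C\eps\,.\label{eq:cond}
\end{eqnarray}
By (\ref{eq:short}) and Lemma \ref{le:split}$(a)$, we get
$\|B\|_{\max}\le C\eps$.

\emph{The spurious edges at a vertex are jointly weak.} Fix $v$ and one of its
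neighbors $w$. Let $y$ be row $v$ of $B$, restricted to the vertices whose path
to $v$ passes through $w$. Put $q=y^{\sT}Hy$ and $s=\sum_ly_lH_{wl}$, so that
$q=y^{\sT}H^{(w)}y+s^2$. We apply Lemma \ref{le:split}$(d)$ with $J=\{w\}$ and
with $J=\emptyset$, and use (\ref{eq:cond}), to get
\begin{eqnarray}
q\le C\eps\|y\|_1+s^2\,,\qquad q\le C\big(\eps\|y\|_1+H_{vw}\,s\big)\,.\label{eq:q}
\end{eqnarray}
On the support of $y$ we have
$H_{vw}H_{wl}\le H_{vl}\le\Sigma_{vw}\Sigma_{wl}+\eps$. With $y_l\le C\eps$ and
(\ref{eq:rows}), this gives
\begin{eqnarray*}
H_{vw}\,s\le C\eps\chi\,\Sigma_{vw}+\eps\|y\|_1\,.
\end{eqnarray*}
If $H_{vw}s\le2\eps\|y\|_1$, the second bound in (\ref{eq:q}) yields
$q\le C\eps\|y\|_1$. Otherwise $H_{vw}s\le C\eps\chi\Sigma_{vw}$. Since
$H_{vw}\ge\Sigma_{vw}-\eps\ge\Sigma_{vw}/2$, we then have $s\le C\eps\chi$, and
we use the first bound in (\ref{eq:q}). In both cases,
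\begin{eqnarray*}
q\le C\big(\eps\|y\|_1+\eps^2\chi^2\big)\le C\big(\sqrt{\zeta q}+\zeta\big)\,,
\end{eqnarray*}
by Lemma \ref{le:split}$(d)$ and $\chi^2\le\sqrt n$. Thus $q\le C\zeta$. Row $v$
of $B$ is a sum of at most $\Delta$ such vectors $y$, so
$(BHB)_{vv}\le C\zeta$. As $BHB\succeq0$, it follows that
$\|N\|_{\max}\le C\zeta$.

\emph{Conclusion.} By Lemma \ref{le:split}$(b)$ and (\ref{eq:rows}),
$0\le(H-\Gamma)_{uv}\le C\chi^2\zeta$. We also have
$\Gamma_{uv}\le\Sigma_{uv}+C\eps$ and $H_{uv}\ge\Sigma_{uv}-\eps$. Hence both $H$
and $\Gamma$ are entrywise within $C\chi^2\zeta$ of $\Sigma$. Since $P$ is
supported on the tree, the inversion formula for decomposable models
\cite{Lauritzen} gives
\begin{eqnarray*}
P=\sum_{e\in E}\big[(\Gamma_{ee})^{-1}\big]-\sum_{v\in V}(\deg v-1)\big[\Gamma_{vv}^{-1}\big]\,.
\end{eqnarray*}
Here $\Gamma_{ee}$ is the $2\times2$ block on the endpoints of $e$, and brackets
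denote padding with zeros. The same formula expresses $\Theta$ in terms of
$\Sigma$, whose blocks have eigenvalues at least $1-\rho$. As $\chi^2\zeta$ is
small, we obtain $\|P-\Theta\|_{\max}\le C\chi^2\zeta$. Together with
$\|B\|_{\max}\le C\eps$, this proves the lemma.
\end{proof}

\begin{proof}(Lemma \ref{le:large}.)
Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $A=\Sigma^{1/2}\hT\Sigma^{1/2}$. By the
singular value bound, with probability at least $1-2e^{-p}$ we have
$t\equiv\|W-I\|_F\le\sqrt p\,\|W-I\|\le f/2$. The set of M-matrices is convex and
contains $\Theta$, so optimality gives $\tr((H-S)(\Theta-\hT))\le0$.
Equivalently,
\begin{eqnarray*}
\tr\big((A-I)(I-A^{-1})\big)\le\tr\big((A-I)(I-W)\big)\,.
\end{eqnarray*}
Put $a=\|A-I\|_F$. In terms of the eigenvalues of $A$, the left-hand side is
$\sum_k(\lambda_k-1)^2/\lambda_k\ge a^2/(1+a)$. The right-hand side is at most
$at$. Hence $a\le t/(1-t)\le f$.
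\end{proof}

\begin{proof}(Lemma \ref{le:noise}.)
Let $Z_{ll'}=\sqrt n\,(S_{ll'}-\Sigma_{ll'})$, and let $F$ be the fraction of
pairs with $Z_{ll'}\ge1$. Since $\Sigma\ge0$, these pairs have
$S_{ll'}\ge1/\sqrt n$. Draw two pairs independently and uniformly from
$L\times L'$. By assumption, the six correlations among their four indices tend
to zero in probability. Along any sequence of indices for which these
correlations tend to zero, the two variables $Z$ converge to independent
standard Gaussians, by Lyapunov's central limit theorem. Thus $\E F\to\Phi(-1)$
and $\E F^2\to\Phi(-1)^2$, where $\Phi$ is the Gaussian distribution function.
Hence $F\to\Phi(-1)>1/10$ in probability.
\end{proof}

\begin{proof}(Lemma \ref{le:amp}.)
Let $g(x)=x/(1+bx^2)$. Regress a vertex $u\in T\setminus L$ on its neighbors in
$T$. Under the covariance $\rho^{\dist_T}$, each coefficient equals $g(\rho)$,
except at the root, where it equals $\rho/(1+(b-1)\rho^2)\ge g(\rho)$. These
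coefficients are smooth functions of the entries at distance at most two, and
$g'$ is bounded away from zero on $[0,\rho]$. So, if $c_0$ is small, all the
coefficients under $H$ are at least $g\equiv g(r)$.

Let $a_t$ be the average of $H_{uj}$ over the vertices $u$ at depth $t$, and let
$a_{-1}=0$. By (\ref{eq:super}),
\begin{eqnarray*}
a_t\ge g\,(a_{t-1}+b\,a_{t+1})\qquad\mbox{for }0\le t<h\,.
\end{eqnarray*}
The map $\phi(x)=gb/(1-gx)$ is increasing and convex on $[0,br]$, with
$\phi(br)=br$ and $\phi'(br)=br^2<1$. Define $\lambda_0=0$ and
$\lambda_{t+1}=\phi(\lambda_t)$. Then
$br\,(1-(br^2)^t)\le\lambda_t\le br$. If $a_{t-1}\ge\lambda_ta_t$, the displayed
inequality gives $a_t\ge\lambda_{t+1}a_{t+1}$. By induction,
\begin{eqnarray*}
a_0\ge a_h\prod_{t=1}^h\lambda_t\ge a_h\,(br)^h\prod_{t\ge1}\big(1-(b\rho^2)^t\big)\,.
\end{eqnarray*}
The infinite product is positive, and we take $c_0$ no larger than it.
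\end{proof}

\end{document}
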